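# Is One Sorting Pass Sufficient for Bounding NDCG@k?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lan, Niu, Guo and Cheng showed that the top-k losses of Ranking SVM, RankBoost, RankNet and ListMLE bound (1−NDCG@k) from above, at least as tightly as the full-order losses do. Their analysis, like the earlier one of Chen et al., introduces an intermediate loss and compares it separately with the measure and with the training losses. We replace this by one short sorting argument. Move the true top k documents into place, one at a time. Each move improves DCG by a bounded amount, and each necessary move accounts for a unit of loss. This proves the theorem for all four algorithms at once, with the original constants. It allows tied scores and applies to ERR as well. We also show that one intermediate inequality in the original analysis of ListMLE is false. Our proof does not need it.

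**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]

**General Terms:** Theory

**Keywords:** Learning to Rank, Top-k, NDCG, Selection Sort

## 1. INTRODUCTION

A ranking function is trained with a loss function but judged by a measure such as NDCG [6]. In top-k learning to rank, the training labels identify the best k documents and their order, and say nothing about the order of the others. It is then natural to ask whether a loss computed from these labels still controls NDCG@k.

The main theorem of Lan et al. [8, Section 5.3] says that it does. For a pairwise top-k loss $L^p$ and the top-k ListMLE loss $L^l$,

$$1-NDCG@k\le \frac{\max_{j\le k}\alpha(j)}{N_k}\,L^p,\qquad 1-NDCG@k\le \frac{\max_{j\le k}\alpha(j)}{N_k\ln 2}\,L^l, \tag{1}$$

and each top-k loss is at most its full-order counterpart. Here $N_k$ is the DCG of the ideal list, and $\alpha(j)$ is the contribution of its $j$-th document.

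In this paper, we read $N_k-DCG$ as the improvement obtained by sorting the predicted list, and charge the $j$-th step of the sort to the $j$-th term of the loss. No intermediate loss is needed.

Section 2 reviews the earlier proofs, and Section 3 defines the losses. Section 4 proves the theorem and discusses its consequences. Section 5 concludes.

## 2. BACKGROUNDS

### 2.1 Bounds in Conventional Learning to Rank

The closest earlier work is that of Chen et al. [5], whose method is the simplest we know for these four algorithms. They model ranking as a sequence of classification tasks and define the *essential loss* as a weighted count of the failed tasks. One theorem bounds (1−NDCG) by the essential loss, by comparing the predicted rank of each document with its true position. A second bounds the essential loss by the pairwise and listwise losses. Both the idea of visiting documents in ground-truth order and the observation (P) in Section 3 come from their work.

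Chaudhuri and Tewari [4] bound (1−NDCG) by a hinge-type loss with weights proportional to $\alpha(j)$, and Lan et al. [9] study a position-weighted ListMLE. We therefore claim no novelty for the weighted form of our bound. Measuring the change in NDCG under a small edit of the list is familiar from LambdaRank [1], and the connection between sorting and inversions is classical [7].

### 2.2 Bounds in Top-k Learning to Rank

Lan et al. [8] follow the plan of [5], with Weighted Kendall's Tau (WKT) as the intermediate loss. Their Lemma 1 shows that WKT ignores the order of the last $n-k$ documents. Their Theorem 1 bounds (1−NDCG@k) by WKT, and their Theorem 2 asserts pairwise and listwise bounds on WKT. We use none of these statements, and return to the two theorems in Section 4.3.

## 3. RANKING ALGORITHMS

Fix a query with $n$ documents and a cutoff $1\le k\le n$. Number the documents $1,\dots,n$ in ground-truth order, and let $s_j$ be the score that a ranking function $f$ assigns to document $j$. The *predicted list* sorts the documents by decreasing score, with ties broken arbitrarily.

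Each algorithm has a top-k loss of the form $L_k=\sum_{j=1}^k\ell_j$. Its full-order loss is $L_n$.

### 3.1 Pairwise Algorithms

For Ranking SVM, RankBoost and RankNet,

$$\ell_j=\sum_{l>j}\phi(s_j-s_l), \tag{2}$$

where $\phi(z)$ is $\max\{0,1-z\}$, $e^{-z}$ and $\log_2(1+e^{-z})$, respectively. These are normalized so that $\phi(0)=1$, as in [8], and $L_k=L^p$.

### 3.2 Listwise Algorithms

For ListMLE, we measure the negative log-likelihood in bits:

$$\ell_j=\log_2\Big(1+\sum_{l>j}e^{s_l-s_j}\Big). \tag{3}$$

Thus $L_k=L^l/\ln 2$.

### 3.3 Common Properties

The definitions in [8] also minimize over the orderings of documents $k+1,\dots,n$. This has no effect, since $L_k$ is symmetric in their scores.

All four losses have the following property.

> **(P)** We have $\ell_j\ge0$, and $\ell_j\ge1$ if the predicted list puts some document $l>j$ above document $j$.

Indeed, such an $l$ has $s_l\ge s_j$, so its summand in (2) or (3) is at least 1.

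## 4. THEORETICAL ANALYSIS

### 4.1 Problem Formalization

Take any gains $g_1\ge\dots\ge g_n\ge0$ and discounts $D(1)\ge\dots\ge D(n)\ge0$ with $g_1D(1)>0$. Document $j$ in position $r$ *contributes* $g_jD(r)$, and the DCG of a list is the sum of the contributions.

The cutoff may be imposed in either of two ways. Setting $g_j=0$ for $j>k$ gives the measure in [8, Eq. (9)]. Setting $D(r)=0$ for $r>k$ gives the usual truncated measure. Our proof covers both.

Write $\alpha(j)=g_jD(j)$, so that $\max_j\alpha(j)=\alpha(1)$. Every list that begins with $1,\dots,k$ has the ideal DCG $N_k=\sum_{j\le k}\alpha(j)$. Finally, $NDCG@k=DCG(f)/N_k$, where $DCG(f)$ is the DCG of the predicted list.

### 4.2 Theoretical Results

The following theorem contains both inequalities in (1) and the comparison with the full-order setting.

**THEOREM 1.** *For any ranking function $f$ and any losses satisfying (P), in particular (2) and (3),*

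$$1-NDCG@k\;\le\;\frac1{N_k}\sum_{j=1}^k\alpha(j)\ell_j\;\le\;\frac{\alpha(1)}{N_k}L_k\;\le\;\frac{\alpha(1)}{N_k}L_n. \tag{4}$$

PROOF. Start from the predicted list and, for $j=1,\dots,k$ in turn, remove document $j$ and reinsert it at position $j$. Before step $j$, the list consists of $1,\dots,j-1$ followed by the other documents in their predicted order.

Step $j$ raises DCG by at most $\alpha(j)$, because document $j$ ends up contributing $\alpha(j)$ and no other document moves up. If $\ell_j<1$, the step does nothing, because by (P) document $j$ is already in place. Hence step $j$ raises DCG by at most $\alpha(j)\ell_j$.

The $k$ steps take DCG from $DCG(f)$ to $N_k$, which gives the first inequality. The other two follow from $\alpha(j)\le\alpha(1)$ and $\ell_j\ge0$. □

### 4.3 Results Analysis

The proof of the main theorem is now complete. The remarks below relate it to the earlier analyses.

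**(1) What has been simplified.** The proofs in [5] and [8] are elementary, so the saving is in the number of steps. Each constructs an auxiliary loss, bounds the NDCG error by comparing predicted and ideal discounts term by term, and then treats pairwise and listwise losses separately. Theorem 1 uses one fact about the loss, namely (P), and one fact about the measure, namely that an overtaken document gains nothing. It never estimates a predicted rank.

The sort also explains the two auxiliary losses. With a totally ordered ground-truth, the essential loss is a weighted *number of moves*, while WKT is a weighted *distance moved*.

**(2) Bounds involving WKT.** Let $m_j$ be the number of documents $l>j$ that the predicted list puts above $j$. This is the distance moved in step $j$. For distinct scores, the WKT of [8] is $L_\alpha=\sum_{j\le k}\alpha(j)m_j$.

The choice $\ell_j=m_j$ satisfies (P), so (4) gives

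$$1-NDCG@k\le L_\alpha/N_k,$$

which is Theorem 1 of [8]. Also, each document counted by $m_j$ adds at least 1 to the sum in (2). Hence $L_\alpha\le(\max_{j\le k}\alpha(j))L^p$, which is Theorem 2(1) of [8].

Both bounds hold with tied scores if $L_\alpha$ is defined through $m_j$. Some such convention is needed for the first bound, since a count of strict score inversions vanishes for a constant $f$, whatever list is output.

**(3) The listwise bound on WKT is false.** Theorem 2(2) of [8] asserts that $L_\alpha\le\alpha(1)L^l/\ln2$. Take $k=1$, $n=3$ and $(s_1,s_2,s_3)=(\ln4,\ln5,\ln6)$. Then

$$L_\alpha=2\alpha(1)>\alpha(1)\log_2\frac{15}{4}=\frac{\alpha(1)}{\ln 2}L^l.$$

No constant independent of $n$ repairs this. If $k=1$, $s_1=0$ and all other scores lie in $(0,\ln2)$, then $m_1=n-1$ while $L^l\le\ln(2n-1)$.

What (3) does give is $\ell_j\ge\log_2(1+m_j)$, and therefore

$$\sum_{j=1}^k\alpha(j)\log_2(1+m_j)\le\frac{\alpha(1)}{\ln2}L^l.$$

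The listwise conclusion in (1) remains true by Theorem 1, which charges one unit for a move regardless of its length.

**(4) Extension to ERR.** The analysis of ERR [3] was left to future work in [8]. Let $1\ge R_1\ge\dots\ge R_n\ge0$ be the probabilities that the documents satisfy the user. In ERR@k, document $j$ in position $r$ contributes

$$\frac{R_j}{r}\prod_{i\text{ above }j}(1-R_i)$$

if $r\le k$, and zero otherwise. Let $ERR^*@k$ be the value of the ground-truth list.

**THEOREM 2.** *For any ranking function $f$ and any losses satisfying (P),*

$$ERR^*@k-ERR@k(f)\le R_1L_k\le R_1L_n.$$

PROOF. Run the same sort. In step $j$, an overtaken document moves down and acquires the factor $1-R_j$, so its contribution does not grow. Document $j$ ends up contributing at most $R_1$, and all remaining contributions are unchanged. As before, the step does nothing if $\ell_j<1$, so it raises ERR@k by at most $R_1\ell_j$. Summing over $j\le k$ gives the first inequality, and the second follows from $\ell_j\ge0$. □

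## 5. CONCLUSION

One sorting pass proves that the four top-k losses bound (1−NDCG@k), with the constants stated by Lan et al., and that these bounds are at least as tight as the full-order ones. The argument also recovers their valid intermediate bounds, avoids the invalid one, and extends to ERR.

Like the inequalities in [8], these results concern a fixed ranking function. They do not by themselves imply that top-k training gives better test performance. Nor do they imply statistical consistency, for which convex losses face known obstacles in the case of ERR [2].
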